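\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\Ds}{\widehat{\mathcal D}_s}
\newcommand{\Io}{\mathcal I_0}

\begin{document}

\title{Approximating Reach Sets of Perturbed Polynomial Systems with Small Delay: The Optimal Order under EXP $\neq$ NEXP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how accurately reach sets of perturbed delay differential equations with a small delay $\tau$ can be approximated in time polynomial in $1/\tau$. The vector field is a fixed polynomial, the horizon is fixed, trajectories stay bounded, and initial states and perturbation values range over fixed boxes. For Lipschitz perturbations, a set-boundary method applied to a delay-free system over-approximates the maximal reach set and under-approximates the minimal reach set with error $O(\tau^3)$. Unless $\EXP=\NEXP$, no algorithm with such a running time attains a higher order for either set, even for one fixed cubic system whose solution mappings are homeomorphisms for every delay. Under the same hypothesis, the optimal worst-case order is $2s+1$ for perturbations with $s$ bounded derivatives, and it is $2s+2$ if no term of the vector field contains both the perturbation and the delayed state. Without delay, or with time-constant perturbations, every order is attainable.
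\end{abstract}

\section{Introduction}
Reachability analysis asks which states a dynamical system can assume, and its answers are used to prove or refute safety. For a fixed ordinary differential equation (ODE) on a bounded horizon, gridding gives the reach set with error $\varepsilon$ in time polynomial in $1/\varepsilon$, even under time-varying perturbations. Hardness appears when the cost is measured against $\log(1/\varepsilon)$ \cite{Kawamura10}, or when the dimension and the horizon grow \cite{Liu26}.

Feedback loops, however, contain delays, and the state of a delay differential equation (DDE) is a function. Verification methods for DDEs were developed in \cite{Zou15,Huang17,Feng19}, among others. \cite{Xue17} observed that for a small delay the solution mapping is a homeomorphism in the initial state, so that the set-boundary method for ODEs \cite{Xue16} carries over. \cite{Goubault18} computed inner and outer approximations under time-constant perturbations with Taylor models. Xue, Wang, Feng and Zhan \cite{XWFZ} extended the set-boundary method to time-varying Lipschitz perturbations. Their method comes without an error bound, and its error need not vanish with the delay (Example~\ref{ex1}). Together with the classical reduction of unperturbed DDEs with small delay to ODEs \cite{Driver76,Chicone03}, these works suggest that a perturbed DDE with a small delay is computationally no worse than an ODE.

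We show that this holds up to a definite accuracy and, unless $\EXP=\NEXP$, no further. We use the model of \cite{XWFZ} with a fixed polynomial vector field, fixed boxes of initial states and perturbation values, bounded trajectories, horizon $1$ and delay $\tau=1/K$. The table gives the largest $p$ such that every system of the class admits over- and under-approximations with error $O(\tau^p)$ in time polynomial in $K$. Attainability is unconditional, and optimality assumes $\EXP\ne\NEXP$.
\begin{center}
\begin{tabular}{l|ccc}
 & \multicolumn{3}{c}{perturbations}\\
vector field & measurable & Lipschitz & $s$ bounded derivatives\\ \hline
$\bm f(\bm x,\bm x_\tau,\bm d)$ & $1$ & $3$ & $2s+1$\\
$\bm f_0(\bm x,\bm x_\tau)+\bm f_1(\bm x,\bm d)$ & $2$ & $4$ & $2s+2$
\end{tabular}
\end{center}
Each row has one fixed hard system, so the barrier is not caused by a growing dimension. It applies to every set representation with a polynomial-time membership test. It is absent for ODEs and for time-constant perturbations (Remark~\ref{rem}), and so it arises exactly in the passage from the models of \cite{Xue17,Goubault18} to that of \cite{XWFZ}. For general vector fields and measurable perturbations, the optimal order is the one obtained by ignoring the delay.

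The upper bounds combine the boundary analysis of \cite{XWFZ} with the orthogonality argument behind superconvergent collocation and Galerkin methods \cite{Bellen84,Li11}. The lower bounds are the main contribution, and we know of no earlier bounds of this kind for DDEs. They start from the tiling theorem of Gottesman and Irani \cite{GI09} and use penalties of separated magnitudes, as in Hamiltonian complexity \cite{KKR06}. The use of discrete hardness to bound the cost of accuracy in control appears in \cite{PT86}. The difficulty here is to reach the exact exponent. An admissible perturbation that oscillates within one delay interval has amplitude $O(\tau^s)$. At order $2s+1$ the delay then provides only a bilinear interaction, with no clock and no direct way to penalize a squared error involving the past. We show that both can be generated from the bilinear interaction itself.

Section~\ref{pre} states the problem. Section~\ref{main} presents the results and the algorithm. Section~\ref{ex} gives two examples and discusses the scope of the results, and Section~\ref{con} concludes. The lower bounds are derived in the Appendix.

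\section{Preliminaries}
\label{pre}
We write $\|\cdot\|$ for the 2-norm, $B(\bm y,\varepsilon)$ for a closed ball, and $\Delta^\circ$ and $\partial\Delta$ for the interior and boundary of a set $\Delta$. For a function $\bm x$ of time, $\bm x_\tau(t)=\bm x(t-\tau)$. The classes $\EXP$ and $\NEXP$ consist of the problems solvable in deterministic and nondeterministic exponential time, respectively.

Following \cite{XWFZ}, we study systems
\begin{equation}
\label{dde}
\dot{\bm x}(t)=
\begin{cases}
\bm g(\bm x(t),\bm d(t)), & t\in[0,\tau],\\
\bm f(\bm x(t),\bm x_\tau(t),\bm d(t)), & t\in[\tau,K\tau],
\end{cases}
\qquad \bm x(0)\in\Io\subset\mathbb R^n,\quad \bm d(t)\in\mathcal D\subset\mathbb R^m .
\end{equation}
The horizon is normalized to $K\tau=1$, where $K\ge2$ is an integer. The intervals $(j\tau,(j+1)\tau)$ are called \emph{windows}. The system is \emph{separated} if $\bm f=\bm f_0(\bm x,\bm x_\tau)+\bm f_1(\bm x,\bm d)$.

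Fix an integer $s\ge0$ and a rational $L>0$. For $s=0$, the set $\Ds$ of admissible perturbations consists of all measurable $\bm d:[0,1]\to\mathcal D$. For $s\ge1$,
\[
\Ds=\{\bm d\in\mathcal C^{s-1}([0,1],\mathcal D)\mid \bm d^{(s-1)}\text{ is $L$-Lipschitz}\}.
\]
The case treated in \cite{XWFZ} is $s=1$. The trajectory with initial state $\bm x_0$ and perturbation $\bm d$ is denoted by $\bm\phi(\cdot;\bm x_0,\bm d)$.

\begin{definition}
Let $\Omega(\bm d)=\bm\phi(1;\Io,\bm d)$. The \emph{maximal} and \emph{minimal} reach sets at time $1$ are
\[
\Omega_1=\bigcup_{\bm d\in\Ds}\Omega(\bm d),\qquad \Omega_2=\bigcap_{\bm d\in\Ds}\Omega(\bm d).
\]
\end{definition}

An over-approximation of $\Omega_1$ can certify that no perturbation leads to an unsafe state. An under-approximation of $\Omega_2$ can certify that every perturbation does so from some initial state. We measure their accuracy as follows.

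\begin{definition}
An over-approximation $\mathcal O$ of $\Omega_1$ and an under-approximation $\mathcal U$ of $\Omega_2$ are \emph{$\varepsilon$-tight} if, respectively,
\[
\Omega_1\subseteq\mathcal O\subseteq\{\bm y\mid\dist(\bm y,\Omega_1)\le\varepsilon\},\qquad
\{\bm y\mid B(\bm y,\varepsilon)\subseteq\Omega_2\}\subseteq\mathcal U\subseteq\Omega_2 .
\]
The set $\Omega_1$ (or $\Omega_2$) is \emph{tractable to order $p$} if there are a constant $C$ and an algorithm that, for all large $K$, decides membership of rational points $\bm y$ in some $C\tau^p$-tight over-approximation (or under-approximation), in time polynomial in $K$ and the bit size of $\bm y$.
\end{definition}

The algorithm may depend on the system, on $s$ and on $L$. The same holds for all constants $C$ and $O(\cdot)$ below, which never depend on $K$, $\bm x_0$ or $\bm d$.

\begin{assumption}
\label{ass}
1). $\bm f$ and $\bm g$ are polynomials with rational coefficients, and $\Io$ and $\mathcal D$ are compact boxes with rational vertices and nonempty interiors. None of them depends on $K$. 2). A compact box $\mathcal X$, independent of $K$, contains all trajectories from $\Io$ on $[0,1]$.
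\end{assumption}

\section{Reach Sets Computation}
\label{main}
This section states the upper and lower bounds and then develops the method that attains the upper bound.

\begin{theorem}
\label{upper}
Under Assumption~\ref{ass}, $\Omega_1$ and $\Omega_2$ are tractable to order $2s+1$. If the system is separated, they are tractable to order $2s+2$.
\end{theorem}

The lower bounds concern two cubic systems, both with $\bm g=\bm 0$, $\Io=[-2,2]^n$ and $\mathcal D=[0,1]^m$. The first has state $(\bm v,z,\bm\theta)$, where $\bm v\in\mathbb R^k$, $z\in\mathbb R$ and $\bm\theta=(\bm b,Q,R)\in\mathbb R^k\times\mathbb R^{k\times k}\times\mathbb R^{k\times k}$:
\begin{equation}
\label{sysA}
\dot{\bm v}=\bm d,\qquad \dot{\bm\theta}=\bm 0,\qquad
\dot z=\bm b^T\bm d+\bm d^TQ\bm d+\bm d^TR(\bm v-\bm v_\tau).
\end{equation}
The second is separated. It has perturbation $(\bm d,\bm d')\in[0,1]^{2k}$ and state $(\bm v,\bm v',z,\bm\theta)$, where $\bm\theta=(\bm b,Q,R,\mu)$ and $\mu\in\mathbb R$:
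\begin{equation}
\label{sysB}
\dot{\bm v}=\bm d,\quad \dot{\bm v}'=\bm d-\bm d',\quad \dot{\bm\theta}=\bm 0,\quad
\dot z=\bm b^T\bm d+\bm d^TQ\bm d+\bm d^TR\bm v'+\mu\|\bm v'-\bm v+\bm v_\tau\|^2 .
\end{equation}
Both satisfy Assumption~\ref{ass}, and both satisfy the time-lag condition of \cite{XWFZ} for large $K$. Their solution mappings are shears, hence homeomorphisms for every $\tau$.

\begin{theorem}
\label{lower}
There is an integer $k$ such that the following holds for system \eqref{sysA}, every $s\ge0$, every rational $L>0$ and every $p>2s+1$. Given $K$ in binary and a rational point $\bm y$, it is $\NEXP$-hard
\begin{enumerate}
\item to distinguish $\bm y\in\Omega_1$ from $\dist(\bm y,\Omega_1)>\tau^p$, and
\item to distinguish $\bm y\notin\Omega_2$ from $B(\bm y,\tau^p)\subseteq\Omega_2$,
\end{enumerate}
even if $K$ is required to exceed any given constant. The same holds for system \eqref{sysB} and every $p>2s+2$.
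\end{theorem}

Theorem~\ref{lower} is proved in the Appendix. The two theorems together give the optimal orders.

\begin{corollary}
\label{cor}
Suppose that $\EXP\ne\NEXP$, and let $i\in\{1,2\}$. Then $\Omega_i$ is tractable to order $p$ for all systems satisfying Assumption~\ref{ass} if and only if $p\le 2s+1$. It is tractable to order $p$ for all such separated systems if and only if $p\le2s+2$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{upper}. If $p$ exceeds the threshold, choose $p'$ strictly between the two. For large $K$, a $C\tau^p$-tight approximation is $\tau^{p'}$-tight. Its membership test therefore solves the problem in Theorem~\ref{lower} for $p'$, in time exponential in the input length.
\end{proof}

In the rest of this section we multiply $\bm g$ and $\bm f$ by piecewise polynomial $\mathcal C^{s+2}$ cutoff functions of the state arguments, equal to $1$ near $\mathcal X$ and $\mathcal X\times\mathcal X$. This does not change trajectories from $\Io$. The vector fields and their derivatives up to order $s+2$ are then bounded.

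\subsection{Topological Analysis}
We first relate both reach sets to the reach set of the boundary,
\[
\mathcal S=\{\bm\phi(1;\bm x_0,\bm d)\mid \bm x_0\in\partial\Io,\ \bm d\in\Ds\}.
\]
The next two lemmas are versions of Theorems 1--3 in \cite{XWFZ}. We include short proofs that cover all $s$. The first is the usual small-delay argument, cf.\ \cite{Driver76}.

\begin{lemma}
\label{inj}
For large $K$, the map $\bm\phi(1;\cdot,\bm d)$ is injective on $\mathbb R^n$ for every $\bm d\in\Ds$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be a Lipschitz constant of $\bm f$ and $\bm g$ in each state argument, and let $e^{3\Lambda\tau}<2$. Let $\bm e$ be the difference of two trajectories with $\bm e(0)\neq\bm 0$, extended by $\bm e(0)$ to negative times. Suppose that there is a first time $t_1>0$ with $\|\bm e(t_1-\tau)\|\ge2\|\bm e(t_1)\|$. Then $\|\dot{\bm e}\|\le3\Lambda\|\bm e\|$ on $[0,t_1]$. Hence $\bm e(t_1)\ne\bm 0$ and $\|\bm e(t_1-\tau)\|\le e^{3\Lambda\tau}\|\bm e(t_1)\|<2\|\bm e(t_1)\|$, a contradiction. Thus $2\|\bm e(t)\|>\|\bm e(t-\tau)\|\geq0$ for all $t$.
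\end{proof}

\begin{lemma}
\label{top}
For large $K$ the following hold. 1). A ball that meets $\Omega_1$ and misses $\mathcal S$ lies in $\Omega_2$. 2). $\Omega_1=\mathcal S\cup\Omega(\bm d)$ for each $\bm d\in\Ds$. 3). $\Omega_2^\circ\cap\mathcal S=\emptyset$.
\end{lemma}
\begin{proof}
1) Let $\bm y_0\in\Omega(\bm d_0)$ and $\bm y_1$ lie in the ball, and let $\bm d_1\in\Ds$. Since $\Ds$ is convex, we may join $(\bm y_0,\bm d_0)$ to $(\bm y_1,\bm d_1)$ by a segment $(\bm y_\lambda,\bm d_\lambda)$. The homotopy $\bm\phi(1;\cdot,\bm d_\lambda)-\bm y_\lambda$ is continuous by Gr\"onwall's inequality and has no zero on $\partial\Io$. At $\lambda=0$ it is injective and has a zero in $\Io^\circ$, so its Brouwer degree is $\pm1$. It therefore has a zero at $\lambda=1$, that is, $\bm y_1\in\Omega(\bm d_1)$.

2) Part 1) with radius zero gives $\Omega_1\setminus\mathcal S\subseteq\Omega_2\subseteq\Omega(\bm d)$.

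3) Let $\bm y=\bm\phi(1;\bm x_0,\bm d)$ with $\bm x_0\in\partial\Io$. Points outside $\Io$ that tend to $\bm x_0$ have images that tend to $\bm y$. By Lemma~\ref{inj}, these images lie outside $\Omega(\bm d)\supseteq\Omega_2$.
\end{proof}

\subsection{Delay-Free Approximation}
Let $\Pi$ denote the $L^2$-orthogonal projection, taken on each window separately, onto polynomials of degree at most $s$. We replace \eqref{dde} by
\begin{equation}
\label{sur}
\dot{\bm\xi}=\bm g(\bm\xi,\bm d)\ \text{ on }[0,\tau],\qquad
\dot{\bm\xi}=\bm f(\bm\xi,(\Pi\bm\xi)_\tau,\bm d)\ \text{ on }[\tau,1],\qquad \bm\xi(0)=\bm x_0 .
\end{equation}
This is a time-dependent ODE with resets, of dimension $n(2s+3)$. Besides $\bm\xi$, it stores the $s+1$ Legendre coefficients of $\bm\xi$ on the previous window and accumulates those of the current window by integration. At each multiple of $\tau$ the accumulated coefficients replace the stored ones, and the accumulation restarts.

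\begin{lemma}
\label{super}
Uniformly over $\bm x_0\in\Io$ and $\bm d\in\Ds$, we have $\bm\xi(1)-\bm\phi(1;\bm x_0,\bm d)=O(\tau^{2s+1})$. For a separated system the error is $O(\tau^{2s+2})$.
\end{lemma}
\begin{proof}
Call a function \emph{$j$-regular} if, on each window, its weak derivatives of orders $0,\dots,j$ are essentially bounded by a constant. Admissible perturbations are $s$-regular, since bounds on $\bm d$ and $\bm d^{(s)}$ over $[0,1]$ bound the intermediate derivatives.

The projection $\Pi$ is bounded in the supremum norm, uniformly in $\tau$. Let $\psi$ be $j$-regular with $j\le s+1$. On a window, let $P$ be its Taylor polynomial of degree $j-1$, with $P=0$ if $j=0$. Then $\psi-P$ and $\Pi\psi-P$ are $O(\tau^j)$. Hence
\begin{equation}
\label{proj}
\psi-\Pi\psi=O(\tau^j),
\end{equation}
and Markov's inequality for the polynomial $\Pi\psi-P$ shows that $\Pi\psi$ is $j$-regular.

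Write $\bm x=\bm\phi(\cdot;\bm x_0,\bm d)$. Both $\bm x$ and $\bm\xi$ are bounded. If they are $j$-regular with $j\le s$, so are the right-hand sides of \eqref{dde} and \eqref{sur}. By induction, both are $(s+1)$-regular. Thus $\bm r=\Pi\bm\xi-\bm\xi$ satisfies $\bm r=O(\tau^{s+1})$ and $\Pi\bm r=\bm0$. The error $\bm e=\bm\xi-\bm x$ vanishes on $[0,\tau]$ and is $O(\tau^{s+1})$ by Gr\"onwall's inequality. Taylor expansion gives
\[
\dot{\bm e}=A_0\bm e+A_1(\bm e_\tau+\bm r_\tau)+O(\tau^{2s+2})\quad\text{on }[\tau,1],
\]
where $A_0=\partial\bm f/\partial\bm x$ and $A_1=\partial\bm f/\partial\bm x_\tau$ are evaluated along $(\bm x,\bm x_\tau,\bm d)$. Both matrices are $s$-regular.

Solve the adjoint equation $\dot\Psi(t)=-\Psi(t)A_0(t)-\Psi(t+\tau)A_1(t+\tau)$ backwards from the identity matrix at $t=1$, omitting the last term for $t>1-\tau$. The solution is bounded, and it is $(s+1)$-regular by the same induction. When the derivative of $\Psi\bm e$ is integrated over $[\tau,1]$, the terms in $\bm e$ and $\bm e_\tau$ cancel. Using $\Pi\bm r=\bm 0$, we obtain
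\[
\bm e(1)=\int_\tau^1\Psi A_1\bm r_\tau\,dt+O(\tau^{2s+2})
=\int_\tau^1\big(\Psi A_1-\Pi(\Psi A_1)\big)\bm r_\tau\,dt+O(\tau^{2s+2}).
\]
By \eqref{proj} with $j=s$, this is $O(\tau^{2s+1})$. For a separated system, $A_1$ is a function of $(\bm x,\bm x_\tau)$ alone and is $(s+1)$-regular, so \eqref{proj} applies with $j=s+1$.
\end{proof}

\subsection{Computing Over- and Under-Approximations}
Since \eqref{sur} has fixed dimension, its reach set can be enumerated on a grid.

\begin{lemma}
\label{grid}
For each fixed $p>0$, a finite set within Hausdorff distance $O(\tau^p)$ of $\{\bm\xi(1)\mid\bm x_0\in\partial\Io,\ \bm d\in\Ds\}$ can be computed in time polynomial in $K$.
\end{lemma}
\begin{proof}
Let $\gamma=K^{-\lceil p\rceil-1}$. By Gr\"onwall's inequality and the boundedness of $\Pi$, a function that satisfies the integral form of \eqref{sur} up to a defect $\varepsilon$ is within $O(\varepsilon)$ of the solution. We first restrict the perturbations to a finite family with step length $\beta$, at the cost of an error $O(\gamma)$.

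For $s\ge1$, let $\beta=\gamma$. Average $\bm d^{(s)}$ over each step, and round these averages and the initial jet $(\bm d,\dots,\bm d^{(s-1)})(0)$ to multiples of $\gamma$. This changes $\bm d$, and the bound on $\|\bm d^{(s)}\|$, by $O(\gamma)$. The result is admissible if $\bm d$ is first contracted towards the center of $\mathcal D$ by a factor $1-C\gamma$ with $C$ large. At multiples of $\beta$, its jet is bounded and has entries in $(\gamma^{s+1}/s!)\mathbb Z$. Whether a step is admissible depends on a norm bound and on univariate polynomial inequalities of degree at most $s$, and can be checked in polynomial time.

For $s=0$, let $\beta=\gamma^{m+2}$. Round the values of $\bm d$ to a grid of mesh $\gamma$ in $\mathcal D$. On each interval $[j\gamma,(j+1)\gamma]$, rearrange these values in a fixed order, keeping their durations. The defect is $O(\gamma)$, because on such an interval $\bm\xi$ varies by $O(\gamma)$ and $(\Pi\bm\xi)_\tau$ is constant. Then round the $O(\gamma^{-m-1})$ switching times to multiples of $\beta$. This changes $\bm d$ on a set of measure $O(\gamma)$.

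Now apply Euler's method with step $\beta$ to the ODE form of \eqref{sur}, rounding to multiples of $\beta^2$ after each step. The defect is $O(K\beta)$. A discrete state consists of the $n(2s+3)$ rounded variables and, if $s\ge1$, the exact jet of $\bm d$. It ranges over a set of size polynomial in $K$ and has polynomially many successors. Start from a $\gamma$-dense grid in $\partial\Io$ with all initial jets, and generate successors for $1/\beta$ steps, merging duplicates after each step. The final values of $\bm\xi$ form the required set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $p=2s+1$, or $p=2s+2$ for a separated system. Let $\delta=C\tau^p$ with $C$ a large integer. The computation has three steps.

1). Using Lemmas~\ref{super} and~\ref{grid}, compute a finite set $E_\partial$ at Hausdorff distance less than $\delta$ from $\mathcal S$.

2). For one constant perturbation $\bm d_0$, simulate a grid of initial states to get a finite set $E_0$ at Hausdorff distance less than $\delta$ from $\Omega(\bm d_0)$.

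3). Return
\[
\mathcal O=\{\bm y\mid\dist(\bm y,E_\partial\cup E_0)\le\delta\},\qquad
\mathcal U=\{\bm y\in\mathcal O\mid\dist(\bm y,E_\partial)>3\delta\}.
\]

Both membership tests take polynomial time. By part 2) of Lemma~\ref{top}, $\mathcal O$ is a $2\delta$-tight over-approximation. If $\bm y\in\mathcal U$, then $B(\bm y,2\delta)$ meets $\Omega_1$ and misses $\mathcal S$, so $\bm y\in\Omega_2$ by part 1). If $B(\bm y,5\delta)\subseteq\Omega_2$, then $\bm y\in\mathcal O$, and $\dist(\bm y,\mathcal S)\ge5\delta$ by part 3). Hence $\bm y\in\mathcal U$, and $\mathcal U$ is $5\delta$-tight.
\end{proof}

\begin{remark}
\label{rem}
If $\bm f$ does not depend on $\bm x_\tau$, then \eqref{sur} is exact, and the three steps work for every $p$. They also work for every $p$ if only time-constant perturbations are admitted. That class is convex, so Lemma~\ref{top} holds, and $E_\partial$ is found by simulating \eqref{dde} on a grid in $\partial\Io\times\mathcal D$.
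\end{remark}

\section{Examples and Discussions}
\label{ex}
The first example compares the method with that of \cite{XWFZ}. The second shows where the exponent $2s+1$ comes from.

\begin{example}
\label{ex1}
Consider the scalar system with $g=0$, $f=x-x_\tau+d$, $\Io=[-1,0]$, $\mathcal D=[-1,1]$, $\mathcal X=[-3,3]$ and $s=1$.
\end{example}
A trajectory from the boundary point $0$ satisfies $x(t)=\int_\tau^td+\int_{t-\tau}^tx$ for $t\geq\tau$. Hence $\max|x|\le1-\tau+\tau\max|x|$, so $|x|\le1$, and $\Omega_1\subseteq[-2,1]$ by translation. The scheme in \cite{XWFZ} treats $x_\tau$ as an independent input ranging over the enclosure computed earlier. That enclosure contains $0$, so the scheme must admit $x_\tau=0$ together with $d=1$. Its output then contains $e^{1-\tau}-1$, which tends to $e-1>1.7$, however accurate the ODE solver is. Theorem~\ref{upper} gives error $O(\tau^4)$, since the system is separated. The three examples in \cite{XWFZ} have separated vector fields as well.

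\begin{example}
\label{ex2}
Consider $\dot v=d$, $\dot z=d\,(v-v_\tau)$ with $\bm g=\bm0$, $\mathcal D=[-1,1]$ and $s\ge1$.
\end{example}
For fixed $\omega>0$ and small $\tau$, the perturbation $d(t)=L(\tau/\omega)^s\sin(\omega t/\tau)$ is admissible. Direct integration gives
\[
z(1)-z(0)=\frac{L^2}{2}\,\frac{\sin\omega}{\omega^{2s+1}}\,\tau^{2s+1}+O(\tau^{2s+2}).
\]
Thus oscillations within a window are visible at order $2s+1$, with weights that decay only polynomially in the frequency. The Appendix uses this to store $M$ letters in each window at the price of a factor $M^{-C}$. Taking $M$ to be a small power of $K$ makes the loss in the exponent arbitrarily small.

The results have three limitations. 1). They are asymptotic worst-case statements. The constant $k$ is large, and a particular system may be tractable to a higher order. 2). The degree of the running time in Theorem~\ref{upper} grows with $n$, $m$ and $s$, so the grid search establishes tractability but is not meant for practical use. 3). Corollary~\ref{cor} is conditional, and some hypothesis is unavoidable at present. The discretization in Lemma~\ref{grid} applies to \eqref{dde} itself, and a discrete trajectory can be checked in time polynomial in $K$. Hence $\mathsf P=\mathsf{NP}$ would make every order tractable.

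\section{Conclusion}
\label{con}
For fixed polynomial DDEs with bounded trajectories, box constraints and a fixed horizon, we showed that a set-boundary method attains error $O(\tau^{2s+1})$ in time polynomial in $1/\tau$, and error $O(\tau^{2s+2})$ for separated systems. Unless $\EXP=\NEXP$, no method attains a higher order on these classes in such time. For Lipschitz perturbations the two orders are three and four. The smallest dimension in which the barrier appears remains open.

\section{Appendix}
We derive Theorem~\ref{lower} in three stages. We rewrite a tiling problem in terms of rows, encode the rows in a quadratic cost, and realize this cost in \eqref{sysA} and \eqref{sysB}. Throughout, $M$ is a sufficiently large integer. Constants do not depend on $M$, and $o(1)$ refers to $M\to\infty$.

\subsection{Tilings and Stacks}
We use the following result \cite[Theorem 2.2]{GI09}. \emph{There are a fixed finite set of tiles, fixed horizontal and vertical adjacency relations and a fixed corner tile such that it is $\NEXP$-complete to decide, given a side length in binary, whether the square of that side can be tiled with the corner tile in all four corners.} We call $M$ \emph{positive} if the square of side $M-1$ can be tiled, and \emph{negative} otherwise.

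Consider a finite alphabet $\mathcal A$ with relations $H,V\subseteq\mathcal A^2$ and special letters $o,o_0,\dots,o_3$. Put $o'=o_{M\bmod4}$. A \emph{row} is a word $a_0\cdots a_M$ with $a_0=o$, $a_M=o'$ and $(a_l,a_{l+1})\in H$ for all $l<M$. A \emph{stack} is a sequence of rows in which $(a_-,a)\in V$ whenever $a_-$ and $a$ occupy the same position in a row and in the next row.

\begin{lemma}
\label{stack}
These data and a grading $\gr:\mathcal A\to\mathbb Z_4$ can be chosen, independently of $M$, with the following properties. 1). $\gr(o)=0$, and $\gr(a')=\gr(a)+1$ for $(a,a')\in H$. 2). $(a,o)\in V$ only for $a=o$. 3). If $M$ is positive, there is an infinite stack. If $M$ is negative, there is no stack of $2M$ rows.
\end{lemma}
\begin{proof}
Consider strings of $M-1$ tiles with exactly one marked position. Say that a string \emph{follows} another if
\begin{itemize}
\item it obeys the horizontal rules, and its mark is cyclically one place further right;
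\item it begins and ends with the corner tile whenever its mark is first or last;
\item it is vertically compatible with the other string unless its own mark is first.
\end{itemize}
Repeating a tiling gives an infinite sequence of strings, each following the previous one. Conversely, such a sequence of length $2M$ contains, after its first string, $M-1$ consecutive strings whose marks run from first to last. These tile the square.

The relation ``follows'' is recognized by a fixed finite automaton that reads both strings in parallel. Take as ordinary letters the tuples (lower symbol, upper symbol, automaton state after reading them, grade), and let $\gr(o)=0$ and $\gr(o_i)=i$. Let $H$ describe the transitions of the automaton and increase the grade by one. Here $o$ stands for the initial state and has no predecessor, while $o_i$ may only follow an accepting state and has no successor. Let $V$ relate each special letter only to itself. For ordinary letters, let $(a_-,a)\in V$ if the upper symbol of $a_-$ is the lower symbol of $a$. Stacks then correspond to the sequences above.
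\end{proof}

\subsection{Window Costs}
In this subsection time is measured in units of $\tau$. Signals are defined on $[0,N]$, where $N$ is an integer, and are extended by zero. Put
\[
W\psi(t)=\int_{t-1}^t\psi(t')\,dt',\qquad \langle\psi\rangle=\frac1N\int_0^N\psi(t)\,dt .
\]
A \emph{window cost} of a signal $\bm u:[0,N]\to\mathbb R^k$ is an expression
\begin{equation}
\label{wc}
F[\bm u]=\gamma_0+\bm b_0^T\bm u+\bm u^TQ_0\bm u+\bm u^TR_0W\bm u .
\end{equation}
It contains no term quadratic in $W\bm u$. We construct a window cost whose mean over nonnegative signals can be nearly zero exactly when $M$ is positive.

A \emph{mode} is a tuple $\alpha=(c,\mathcal R,a,a',a_-,a'_-)$. Here $c=\pm1$, the set $\mathcal R\subset\mathbb R^2=\mathbb C$ is one of the rectangles
\[
[\tfrac12,1]\times[0,1],\qquad[-1,1]\times[\tfrac12,1],\qquad[-1,-\tfrac12]\times[0,1],
\]
and the letters satisfy $(a,a'),(a_-,a'_-)\in H$ and $(a_-,a),(a'_-,a')\in V$. The rectangles cover the upper unit half circle. To each mode we attach the box $c\mathcal R\times[0,1]^2$ with coordinates $(w,\sigma,\lambda)$. On this box,
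\begin{equation}
\label{wcons}
|w|\ge\tfrac12,\qquad c\im w\ge0 .
\end{equation}

Index the coordinates of $\mathbb R^k$ by the pairs consisting of a mode and a vertex of its box. This defines $k$. Let $\mathcal Y$ be the set of probability vectors supported on a single mode. A vector in $\mathcal Y$ determines a mode and, as a barycenter, a point of its box. Conversely, multilinear interpolation weights represent the points of each box in a Lipschitz manner.

Let $\bm e_a$, $a\in\mathcal A$, be the unit vectors of $\mathbb R^{\mathcal A}$, and put
\[
Y=(1-\lambda)\bm e_a+\lambda\bm e_{a'},\qquad Y^-=(1-\lambda)\bm e_{a_-}+\lambda\bm e_{a'_-}.
\]
Define $\bm\ell=(\bm\ell_{+1},\bm\ell_{-1})$ and $\bm q=(\bm q_{+1},\bm q_{-1})$ in $\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal A}$ by
\[
\bm\ell_c=\bm e_{a'}-\bm e_a,\qquad\bm\ell_{-c}=\bm0,\qquad
\bm q_c=\frac{Y-\bm e_o}{M},\qquad\bm q_{-c}=\frac{\bm e_{o'}-Y^-}{M}.
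\]
Each of $w$, $c$, $\sigma$, $c\sigma$, $\bm\ell$, $\sigma\bm\ell$ and $\bm q$ is affine on the box of each mode. It is therefore the restriction to $\mathcal Y$ of a linear function of $\bm u\in\mathbb R^k$, whose coefficients are its values at the vertices. We use the same symbols for these linear functions, and write $u_\alpha$ for the sum of the coordinates of mode $\alpha$. With $\eta=M^{-6}$, define
\begin{align*}
F_0&=\Big(\sum_\alpha u_\alpha-1\Big)^2+\sum_{\alpha\ne\alpha'}u_\alpha u_{\alpha'},\\
F_1&=2|w|^2+\re\big((2-\pi\ii)\,\overline w\,Ww\big),\\
F_2&=\sigma^2-\sigma-(c\sigma)\,Wc+\tfrac13,\\
F_3&=\|\bm q\|^2+2(\bm\ell-\sigma\bm\ell-\bm q)^TW\bm\ell+2\bm\ell^TW(\sigma\bm\ell),\\
F&=F_0+\eta^{13}\Phi,\qquad\text{where }\ \Phi=F_1+\eta^{11}(F_2+\eta F_3).
\end{align*}
Then $F$ has the form \eqref{wc} with $\gamma_0$ rational. For each residue of $M$ modulo $4$, its coefficients are fixed polynomials over $\mathbb Q$ in $1/M$ and $\pi$. In particular, they are bounded.

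The term $F_0$ keeps $\bm u$ near $\mathcal Y$. The term $F_1$ makes $w$ rotate with period $2$, so that $c$ is a square wave. Given this, $F_2$ makes $\sigma$ a sawtooth. Given both, $F_3$ acts as the squared error $\|\bm q-W\bm\ell\|^2$, although that is not a window cost. The next lemma makes the last three statements precise.

\begin{lemma}
\label{ident}
Let $\bm u:[0,N]\to\mathcal Y$ be measurable.

1). For every real $r$,
\[
\int_{\mathbb R}|w(t+r)-e^{\pi\ii r}w(t)|^2dt\le C(1+r^2)\int_0^NF_1\,dt .
\]

2). Let $t_j=t_0+j\in[0,N]$ for $0\le j\le J$, and suppose that $c$ is constant on the intervals $(t_j,t_{j+1})$, with alternating signs. Put $\rho(t)=t-t_j$ on $(t_j,t_{j+1})$ and $I=[t_1,t_J]$. Then
\[
\int_IF_2=\int_I(\sigma-\rho)^2,\qquad
\int_IF_3=\int_I\|\bm q-W\bm\ell\|^2+O\Big(1+\int_I|\sigma-\rho|\Big).
\]
\end{lemma}
\begin{proof}
1) By Plancherel's theorem, $\int_0^NF_1=\frac1{2\pi}\int_{\mathbb R}S(\omega)|\hat w(\omega)|^2d\omega$, where
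\[
S(\omega)=\frac{G(\omega)}{\omega},\qquad G(\omega)=2(\omega+\sin\omega)-\pi(1-\cos\omega).
\]
For $\omega<0$ we have $G(\omega)<0$. Next, $G(0)=G(\pi)=0$, and on $(0,\pi)$ the derivative $G'(\omega)=2\cos^2\frac\omega2\,(2-\pi\tan\frac\omega2)$ changes sign once, from positive to negative. Hence $G>0$ on $(0,\pi)$. Finally, $G(\pi+x)=\pi(1-\cos x)+2(x-\sin x)$ is positive for $x>0$ and is asymptotic to $\pi x^2/2$ as $x\to0$. Since $S(0)=4$ and $S\to2$ at infinity, it follows that $S(\omega)\ge\min\{1,(\omega-\pi)^2\}/C$. Thus $|e^{\ii\omega r}-e^{\pi\ii r}|^2\le C(1+r^2)S(\omega)$, and Plancherel's theorem gives the claim.

2) On $I$ we have $1+cWc=2\rho$. Hence $F_2=(\sigma-\rho)^2+\frac13-\rho^2$, and $\frac13-\rho^2$ integrates to zero. Next,
\[
F_3(t)=\|\bm q\|^2-2\bm q^TW\bm\ell+2\int_{t-1}^t\big(1-\sigma(t)+\sigma(t')\big)\,\bm\ell(t)^T\bm\ell(t')\,dt'.
\]
The product $\bm\ell(t)^T\bm\ell(t')$ vanishes unless $c(t)=c(t')$, that is, unless $t$ and $t'$ lie in the same interval $(t_j,t_{j+1})$. In that case $\rho(t)-\rho(t')=t-t'$. Replacing $\sigma$ by $\rho$ changes $\int_IF_3$ by $O(\int_I|\sigma-\rho|)$. After the replacement, the last term integrates over $I$ to
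\[
\int_I\int_I\max\{0,1-|t-t'|\}\,\bm\ell(t)^T\bm\ell(t')\,dt'\,dt
=\int_{\mathbb R}\|W(\mathbf 1_I\bm\ell)\|^2=\int_I\|W\bm\ell\|^2+O(1).\qedhere
\]
\end{proof}

A small squared error forces the signal to spell out a stack, even if its mode switches arbitrarily fast.

\begin{lemma}
\label{decode}
In the situation of part 2) of Lemma~\ref{ident}, suppose that $J=2M+2$ and $\int_I\|\bm q-W\bm\ell\|^2\le M^{-9/2}$. Then there is a stack of $2M$ rows.
\end{lemma}
\begin{proof}
For $x\in[0,M]$ define
\[
P_j(x)=\bm e_o+M\int_{t_j}^{t_j+x/M}(\bm e_{a'(t)}-\bm e_{a(t)})\,dt\quad(0\le j<J),\qquad
P_j^-(x)=\bm e_{o'}-P_{j-1}(M)+P_{j-1}(x)\quad(1\le j<J).
\]
Fix $1\le j<J$. At $t=t_j+x/M$, the component of $MW\bm\ell$ with index $c(t)$ is $P_j(x)-\bm e_o$, and the other component is $\bm e_{o'}-P_j^-(x)$. Therefore
\[
\epsilon(x):=\big\|(P_j,P_j^-)(x)-(Y,Y^-)(t)\big\|=M\|\bm q(t)-W\bm\ell(t)\|.
\]
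By the Cauchy--Schwarz inequality, $\int_0^M\epsilon\le M^2M^{-9/4}=o(1)$.

Let $\Gamma$ be the set of all values of $(Y,Y^-)$, a fixed finite union of segments. The distance from $(P_j,P_j^-)(x)$ to $\Gamma$ is $2$-Lipschitz in $x$ and is at most $\epsilon(x)$. Hence this distance is $o(1)$ uniformly in $x$.

We next show that $P_j$ advances by one letter per unit of $x$. Let $Z:\mathbb R^{\mathcal A}\to\mathbb C$ be the linear map with $Z\bm e_a=\ii^{\gr(a)}$. Let $\psi:\mathbb R\to\mathbb C$ be the piecewise linear function with $\psi(l)=\ii^l$ at integers $l$. It runs around the square $|\re\zeta|+|\im\zeta|=1$, and $\im(\overline\psi\psi')=1$ almost everywhere. Put $\zeta=ZP_j$. By part 1) of Lemma~\ref{stack}, for almost every $x$,
\[
\zeta=\psi(\gr(a)+\lambda)+O(\epsilon),\qquad \zeta'=\ii^{\gr(a)}(\ii-1).
\]
Hence $\im(\overline\zeta\zeta')=1+O(\epsilon)$. The function $\varrho=|\re\zeta|+|\im\zeta|$ is $1+O(\epsilon)$, and it is also $1+o(1)$ uniformly. We can therefore write $\zeta=\varrho\,\psi(\Theta)$ with $\Theta$ Lipschitz and $\Theta(0)=0$. Then $\im(\overline\zeta\zeta')=\varrho^2\Theta'$ almost everywhere. This gives $\Theta'=1+O(\epsilon)$, and so $\Theta(x)=x+o(1)$ on all of $[0,M]$.

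At an integer $l$ we thus have $ZP_j(l)=\ii^l+o(1)$. The nearest point of $\Gamma$ is then within $o(1)$ of an endpoint of its segment. So there are letters $a_{j,l}$ and $a^-_{j,l}$ with
\[
P_j(l)=\bm e_{a_{j,l}}+o(1),\quad P_j^-(l)=\bm e_{a^-_{j,l}}+o(1),\quad
\gr(a_{j,l})=l\bmod4,\quad(a^-_{j,l},a_{j,l})\in V.
\]
Each coordinate of $P_j$ is $1$-Lipschitz. Hence the coordinates $a_{j,l}$ and $a_{j,l+1}$ of $P_j(l+\frac12)$ are both at least $\frac12-o(1)$. Since this point is within $o(1)$ of a value of $Y$, the two letters form a pair in $H$. Their grades fix the order, so $(a_{j,l},a_{j,l+1})\in H$.

Finally, $a_{j,0}=o$, so $a^-_{j,0}=o$ by part 2) of Lemma~\ref{stack}. Since $P_j^-(0)=\bm e_{o'}-P_{j-1}(M)+\bm e_o$, we get $P_{j-1}(M)=\bm e_{o'}+o(1)$ and $P_j^-=P_{j-1}+o(1)$. For $j\ge2$ this means that $a_{j-1,M}=o'$ and $a^-_{j,l}=a_{j-1,l}$. The words $a_{j,0}\cdots a_{j,M}$ with $1\le j\le2M$ therefore form a stack.
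\end{proof}

\begin{lemma}
\label{gap}
Let $N\ge\eta^{-27}$. 1). If $M$ is positive, there is $\bm u:[0,N]\to\mathcal Y$ of total variation $O(MN)$ with $\langle F[\bm u]\rangle=O(1/N)$. 2). If $M$ is negative, then $\langle F[\bm u]\rangle>\eta^{26}$ for every bounded measurable $\bm u:[0,N]\to[0,\infty)^k$.
\end{lemma}
\begin{proof}
1) Number the rows of an infinite stack by $j=-1,0,1,\dots$. At time $t=j+(l+\lambda)/M$, where $j\geq0$, $0\le l<M$ and $0\le\lambda<1$, take $c=(-1)^j$, $w=e^{\pi\ii t}$ and $\sigma=t-j$. Let $(a,a')$ and $(a_-,a'_-)$ be the letters in positions $l,l+1$ of rows $j$ and $j-1$. Use the three rectangles in turn for $\sigma\le\frac14$, for $\frac14<\sigma<\frac34$ and for $\sigma\ge\frac34$. The resulting signal has variation $O(M)$ on each unit interval. For $t\ge1$, direct integration gives $F_0=F_1=0$ and $W\bm\ell=\bm q$. Part 2) of Lemma~\ref{ident} with $\sigma=\rho$ then gives $\int_0^NF=O(1)$.

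2) Suppose that $\langle F[\bm u]\rangle\le\eta^{26}$. We construct a stack of $2M$ rows in three steps.

\emph{Step 1: projection onto $\mathcal Y$.} At each time, keep a mode $\alpha$ of largest mass $u_\alpha$ and normalize it, which gives a measurable signal $\tilde{\bm u}$ in $\mathcal Y$. Where $\bm u=\bm0$, use a fixed point of $\mathcal Y$. Let $\nu$ be the total mass of the other modes. Then $\nu^2\le ku_\alpha\nu\le kF_0$, and $\|\bm u-\tilde{\bm u}\|\le2\nu+|u_\alpha+\nu-1|$. Hence $E^2:=\langle\|\bm u-\tilde{\bm u}\|^2\rangle\le C\langle F_0[\bm u]\rangle$. The operator $W$ has norm at most $1$ on $L^2$, and $\tilde{\bm u}$ is bounded by $1$, so $|\langle\Phi[\bm u]\rangle-\langle\Phi[\tilde{\bm u}]\rangle|\le C(E+E^2)$. Therefore
\[
\eta^{26}\ge E^2/C-C\eta^{13}(E+E^2)+\eta^{13}\langle\Phi[\tilde{\bm u}]\rangle
\ge\eta^{13}\langle\Phi[\tilde{\bm u}]\rangle-C'\eta^{26}.
\]
From now on we work with $\tilde{\bm u}$. For this signal all $F_i$ are bounded by a constant, and $\langle\Phi\rangle\le C\eta^{13}$.

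\emph{Step 2: an exact square wave.} Let $T=\eta^{-2}$. For $t\in[0,N-T]$ put
\[
D(t)=\frac1T\int_0^T|w(t+r)-e^{\pi\ii r}w(t)|^2dr,\qquad A(t)=\frac1T\int_t^{t+T}(F_2+\eta F_3).
\]
By part 1) of Lemma~\ref{ident}, $\langle F_1\rangle\ge0$, and the mean of $\eta^{-6}D$ is at most $C\eta^{-10}\langle F_1\rangle\le\eta^{-11}\langle F_1\rangle$. The mean of $A$ is $\langle F_2+\eta F_3\rangle+O(T/N)$. So the mean of $\eta^{-6}D+A$ is at most $\eta^{-11}\langle\Phi\rangle+O(T/N)\le C\eta^2$. Choose a time $t_*$ at which this bound holds. Since $A$ is bounded and $D\ge0$,
\[
D(t_*)\le C\eta^6,\qquad A(t_*)\le C\eta^2 .
\]
On $[t_*,t_*+T]$, let $w_*(t)=e^{\pi\ii(t-t_*)}w(t_*)$, and let $c_*$ be the sign of $\im w_*$. This is a square wave of period $2$. By \eqref{wcons}, $|\im w_*|\le\eta^2$ on only a fraction $O(\eta^2)$ of the interval. Also by \eqref{wcons}, $c\ne c_*$ implies $|w-w_*|\ge|\im w_*|$. Chebyshev's inequality shows that $c\neq c_*$ on a fraction at most $O(\eta^2)+D(t_*)/\eta^4=O(\eta^2)$. At those times replace $(c,w)$ by $(-c,-w)$, keeping the rectangle, the letters, $\sigma$ and $\lambda$. The signal stays in $\mathcal Y$, we now have $c=c_*$, and the bound $A(t_*)\le C\eta^2$ persists with a larger constant.

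\emph{Step 3: decoding.} Let $t_0,\dots,t_J$ be the switching times of $c_*$, and let $I=[t_1,t_J]$. This omits a length of at most $3$, and $1/T=\eta^2$. So the mean of $F_2+\eta F_3$ over $I$ is at most $C\eta^2$. Let $X^2$ be the mean of $(\sigma-\rho)^2$ over $I$. Part 2) of Lemma~\ref{ident} gives
\[
X^2-C\eta X+\frac{\eta}{|I|}\int_I\|\bm q-W\bm\ell\|^2\le C\eta^2 .
\]
Hence the mean of $\|\bm q-W\bm\ell\|^2$ over $I$ is $O(\eta)$. On some group of $2M+1$ consecutive intervals $(t_j,t_{j+1})$ in $I$, its integral is then $O(M\eta)=O(M^{-5})$. After renumbering the $t_j$, Lemma~\ref{decode} gives a stack of $2M$ rows. By Lemma~\ref{stack}, $M$ is not negative.
\end{proof}

\subsection{Realizing Window Costs as Reach Sets}
\begin{proof}[Proof of Theorem~\ref{lower}]
Let $p_*=2s+1$ for system \eqref{sysA} and $p_*=2s+2$ for system \eqref{sysB}, and fix $p>p_*$. Given $M$, take the coefficients in \eqref{wc} of the cost $F$, and put
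\[
K=M^r,\qquad N=K-1,\qquad\kappa=\eta^{27},\qquad h=\kappa(\kappa\tau)^s .
\]
Here $r>162$ is an integer constant to be chosen, so $N\ge\eta^{-27}$. Define the parameter value
\[
\bm\theta_*=
\begin{cases}
(\nu\tau h\,\bm b_0,\ \nu\tau Q_0,\ \nu R_0)\ \text{ with }\nu=\kappa,&\text{for }\eqref{sysA},\\[2pt]
\big(\nu\tau h\,\bm b_0,\ \nu\tau Q_0+\frac{\nu^2}{4\kappa}R_0R_0^T,\ \nu R_0,\ \kappa\big)\ \text{ with }\nu=\kappa^2\tau,&\text{for }\eqref{sysB}.
\end{cases}
\]
In both cases $\bm\theta_*=o(1)$.

To a perturbation $\bm d$ associate the nonnegative signal $\bm u(t)=\bm d(\tau+\tau t)/h$ on $[0,N]$. Since $\bm g=\bm0$, the difference $\bm v-\bm v_\tau$ at time $\tau+\tau t$ equals $\tau hW\bm u(t)$. Write $\mathcal J=z(1)-z(0)$ and $\chi=\nu\tau h^2(1-\tau)$. For $\bm\theta=\bm\theta_*$, substitution gives $\mathcal J=\chi(\langle F[\bm u]\rangle-\gamma_0)$ in system \eqref{sysA}. In system \eqref{sysB}, completing the square gives
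\begin{equation}
\label{JB}
\mathcal J=\chi\big(\langle F[\bm u]\rangle-\gamma_0\big)+\kappa\int_\tau^1\Big\|\bm v'-\bm v+\bm v_\tau+\frac{\nu}{2\kappa}R_0^T\bm d\Big\|^2dt .
\end{equation}
Put $z_*=\chi(\eta^{26}/2-\gamma_0)$ and $\delta=\chi\eta^{26}/4$. Then $z_*=o(1)$, and $\delta\ge\tau^{p_*}M^{-C}$ with $C$ depending only on $s$. Since $p>p_*$, we can choose $r$ so large that $\tau^p\le\delta/M$.

If $M$ is negative, part 2) of Lemma~\ref{gap} shows that every trajectory with parameter $\bm\theta_*$ has
\begin{equation}
\label{no}
\mathcal J\ge z_*+\delta .
\end{equation}

If $M$ is positive, take the signal from part 1) of Lemma~\ref{gap} and set it to zero on $[N-2,N]$. Convolve it with a fixed smooth probability density, rescaled to have support in $[0,\kappa]$. The new signal $\bm u$ is smooth, takes values in $[0,1]^k$, is supported in $[0,N-1]$, and satisfies $\bm u^{(s)}=O(\kappa^{-s})$. By the variation bound, its mean distance from the old signal is $O(M\kappa)$. Hence $\langle F[\bm u]\rangle=O(M\kappa)=o(\eta^{26})$. Let
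\[
\bm d(t)=h\,\bm u(t/\tau-1),\qquad\bm v(0)=-\int_0^1\bm d .
\]
For system \eqref{sysB}, also let $\bm d'(t)=\bm d(t-\tau)$ and $\bm v'(0)=\bm0$. The perturbation takes values in $\mathcal D$ and its $s$-th derivative is $O(\kappa)$, so it is admissible. In system \eqref{sysB} we have $\bm v'=\bm v-\bm v_\tau$, so the last term of \eqref{JB} is $O(\nu^2h^2/\kappa)=O(\kappa\chi)$. Thus in both systems this trajectory satisfies
\begin{equation}
\label{yes}
\bm v(1)=\bm v'(1)=\bm0,\qquad\mathcal J\le z_*-\delta ,
\end{equation}
where $\bm v'$ is omitted for system \eqref{sysA}, here and below.

Along any trajectory from $\Io$, the components $\bm v$ and $\bm v'$ do not depend on $z$ or $\bm\theta$, and $\mathcal J$ is a linear function of $\bm\theta$ with bounded coefficients. So moving $\bm\theta$ by $O(\tau^p)$ from $\bm\theta_*$ changes $\mathcal J$ by $o(\delta)$, and $\mathcal J=o(1)$ for all such $\bm\theta$. Choose a rational $\tilde{\bm\theta}$ within $\tau^{\lceil p\rceil}$ of $\bm\theta_*$. Let $\bm y_\pm$ be the point with
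\[
\bm v=\bm v'=\bm0,\qquad z=\pm2+z_*,\qquad\bm\theta=\tilde{\bm\theta}.
\]
The number $K$ and the points $\bm y_\pm$ can be computed in time polynomial in $\log M$.

Suppose that $M$ is positive. The trajectory in \eqref{yes}, with parameter $\tilde{\bm\theta}$, has $0<z_*-\mathcal J=o(1)$. Started from $z(0)=-2+z_*-\mathcal J\in[-2,2]$, it reaches $\bm y_-$. Under the same perturbation, reaching $\bm y_+$ would require the same $\bm v(0)$, $\bm v'(0)$ and $\bm\theta$, together with $z(0)=2+z_*-\mathcal J>2$. Hence
\[
\bm y_-\in\Omega_1,\qquad\bm y_+\notin\Omega_2 .
\]

Suppose that $M$ is negative. By \eqref{no}, every trajectory from $\Io$ with $\|\bm\theta-\tilde{\bm\theta}\|\le2\tau^p$ has $\mathcal J\ge z_*+2\tau^p$. Since $z(0)\ge-2$, this gives $\dist(\bm y_-,\Omega_1)\ge2\tau^p$. Now take any $\bm y\in B(\bm y_+,\tau^p)$ and any admissible perturbation, and consider the unique initial state in $\mathbb R^n$ that leads to $\bm y$. Its components $\bm v(0)$, $\bm v'(0)$ and $\bm\theta$ have entries in $[-2,2]$. Its remaining component $z(0)=z(1)-\mathcal J$ lies between $2-o(1)$ and $2$. So this initial state belongs to $\Io$. Hence
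\[
\dist(\bm y_-,\Omega_1)>\tau^p,\qquad B(\bm y_+,\tau^p)\subseteq\Omega_2 .
\]

The maps $M\mapsto(K,\bm y_-)$ and $M\mapsto(K,\bm y_+)$ therefore reduce the tiling problem to the two problems in Theorem~\ref{lower}. The finitely many small values of $M$ are sent to fixed instances with large $K$ and the correct answer.
\end{proof}

\end{document}
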